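\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}


\begin{document}

\title[Stabilization of bilinear vibrating systems]{Strong stabilization of bilinear vibrating systems: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the equation $u''+Lu+p(t)Mu=0$ with one scalar control $p$. Here $L$ is self-adjoint and positive definite with compact resolvent, and $M$ is symmetric and bounded relative to $L^{1/2}$. We determine exactly which states can be driven asymptotically to zero in the energy norm. The only obstructions are the modes annihilated by $M$ and the momenta associated with the skew-symmetric operators that commute with $L$ and $M$. Nothing is assumed on gaps, resonances or multiplicities. It follows that weak and strong stabilizability coincide, and that the observability condition of Ball and Slemrod yields strong stabilization by a sampled feedback of arbitrarily small amplitude. We also prove that, for $M\neq0$, the equation is approximately controllable between nonzero states if and only if only scalars commute with $L$ and $M$. In contrast, we construct a conservative first order system which satisfies a polynomial weak observability inequality and which no control can stabilize. The results are applied to string and wave equations.
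\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A vibrating structure can be controlled without an external force, by varying one of its parameters, such as the stiffness of a foundation or the axial load on a beam. The control then multiplies the state, and one obtains a bilinear system
\begin{equation}\label{S}
y'(t)=Ay(t)+p(t)By(t),\qquad y(0)=y_0 .
\end{equation}
Here $A$ generates a contraction semigroup $S(t)$ on a real Hilbert space $H$, the operator $B$ is bounded, and $p$ is real valued.

The feedback $p=-\langle By,y\rangle$ makes $\|y(t)\|$ nonincreasing. In finite dimension, Jurdjevic and Quinn \cite{JQ} used it to stabilize \eqref{S} under a condition which can be written as
\begin{equation}\label{ad}
\langle BS(t)y,S(t)y\rangle=0\quad\forall t\ge0\quad\Longrightarrow\quad y=0 .
\end{equation}
Ball and Slemrod \cite{BS} proved that in infinite dimension, for compact $B$, the same condition gives \emph{weak} convergence to zero. Strong convergence, with a rate, was obtained in \cite{Ber,Ou08} under the exact observability inequality
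$$
\int_0^T|\langle BS(t)y,S(t)y\rangle|\,dt\ge\delta\|y\|^2 .
$$
This inequality is impossible when $B$ is compact and $H$ is infinite dimensional. Ammari and Ouzahra \cite{AO} studied the decay of regular solutions under weaker inequalities, such as
\begin{equation}\label{wobs}
\int_0^T|\langle BS(t)y,S(t)y\rangle|\,dt\ge\delta\,\|y\|_{D(A)}^2\,
\mathcal H\Big(\frac{\|y\|^2}{\|y\|^2_{D(A)}}\Big),\qquad y\in D(A)\setminus\{0\},
\end{equation}
where $\mathcal H$ is increasing and positive on $(0,\infty)$. Their argument uses a uniform bound for the closed-loop solution in $D(A)$, and in their applications $B\ge0$. This leads to the following question. When $\langle By,y\rangle$ has no sign, how much observability is needed for some control to remove all the energy?

The main examples in \cite{BS} have no such sign. They are of the form
\begin{equation}\label{V}
u''+Lu+p(t)Mu=0,
\end{equation}
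where $L$ is self-adjoint and positive definite with compact resolvent, and $M$ is symmetric and bounded relative to $L^{1/2}$. For these systems, strong convergence under the quadratic feedback was proved by M\"uller \cite{Mu} for the wave equation with $M=I$, and by Couchouron \cite{Cou} for operators $M$ in diagonal form; see also the survey \cite{Ou26}. As for controllability, Ball, Marsden and Slemrod \cite{BMS} showed that it cannot be exact in the energy space. They obtained approximate controllability for the string with $M=I$, from data whose modes are all active. Local exact results in smoother spaces are due to Beauchard \cite{Bea}. Approximate controllability in small or minimal time, on tori and with several controls, is studied in \cite{Poz,BPP}. To our knowledge, no necessary and sufficient condition was known for a general pair $(L,M)$, either for stabilizability or for approximate controllability.

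\medskip

In this paper we give such conditions for \eqref{V}, under the hypotheses on $L$ and $M$ just stated. Call \emph{symmetry} a bounded operator that commutes with $L$ and $M$, and \emph{inert mode} an eigenvector of $L$ annihilated by $M$. No control can change the energy of an inert mode, or the momentum $(Ru,u')$ of a skew-symmetric symmetry $R$. We prove that there is no other obstruction.
\begin{itemize}
\item A state can be driven asymptotically to zero in the energy norm if and only if it is orthogonal to the inert modes and all its momenta vanish. The control can be arbitrarily small, and the energy overshoot as well (Theorem \ref{main}).
\item The system is strongly stabilizable by a sampled feedback if and only if it has no inert mode and no nonzero skew-symmetric symmetry (Theorem \ref{feed}). This is implied by \eqref{ad}, hence by \eqref{wobs} for any $\mathcal H$, and it is strictly weaker than \eqref{ad}.
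\item The system is approximately controllable between nonzero states if and only if $M\ne0$ and all its symmetries are scalar (Theorem \ref{ctrl}).
\end{itemize}
The form \eqref{V} matters. Theorem \ref{cex} gives a system \eqref{S}, with $A$ skew-adjoint and of compact resolvent, which satisfies \eqref{wobs} with $\mathcal H(x)=x^2$ and which no control can stabilize. We point out two limits of the positive results. The feedback has state-dependent sampling times and is not given by a closed formula. Moreover, we obtain no explicit decay rate and no bound on the control time.

The difficulty comes from resonances. A control oscillating at frequency $\omega$ acts on the finitely many pairs of modes whose frequencies have sum $\omega$, and this can be used to remove energy. But it also acts on all pairs whose frequencies differ by $\omega$, and this may send energy to infinity. The main step (Lemma \ref{sep}) shows that Lie brackets always separate the first effect from the second. The operators isolated in this way form a Jordan algebra, which we identify by a theorem of Cohn \cite{Cohn}.

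Several tools are borrowed. Enlarging the set of admissible directions by brackets and recurrence is classical \cite{Jur}. It was used for finitely many oscillators in \cite{GSKB}, and for Schr\"odinger equations in \cite{BCS,Keyl}, where rank or spectral conditions are assumed. For quantum systems with rank-one controls, an irreducibility criterion allowing resonances appears in \cite{R1}. Lemma \ref{sep} is an infinite-dimensional counterpart of the reductivity of Lie algebras of quadratic Hamiltonians containing a positive definite element (see \cite{Neeb}). Its proof uses a double bracket flow, in the spirit of \cite{Bro}. The passage from controls to a sampled feedback is in the spirit of \cite{CLSS}.

Section 2 contains the abstract results and their proofs. Section 3 applies them to string and wave equations.

\section{Stabilization results}

Let $X\neq\{0\}$ be a real Hilbert space, with inner product $(\cdot,\cdot)$ and norm $|\cdot|$. Except in Theorem \ref{cex}, we assume that:

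\medskip
$\bullet$ $L$ is self-adjoint and positive definite on $X$, with compact resolvent; we set $\Lambda=L^{1/2}$ and $V=D(\Lambda)$;

$\bullet$ $M:V\to X$ is bounded, and $(Mu,w)=(u,Mw)$ for $u,w\in V$.

\medskip
Equation \eqref{V} is the system \eqref{S} on $H=V\times X$, with
$$
\|(u,v)\|^2=|\Lambda u|^2+|v|^2,\qquad A(u,v)=(v,-Lu),\qquad B(u,v)=(0,-Mu).
$$
The group $S(t)$ is isometric. For every $p\in L^1_{loc}$ there is a unique mild solution, and the propagators are bounded and invertible.

Let $P_\lambda$ be the orthogonal projection onto $\ker(\Lambda-\lambda)$, and $\Pi_n=\sum_{\lambda\le n}P_\lambda$. Adjoints in $X$ are denoted by $R^\top$. The set of symmetries is
$$
\cC=\{R\in\mathcal L(X):\ RP_\lambda=P_\lambda R\ \ \forall\lambda,\quad RMu=MRu\ \ \forall u\in V\}.
$$
It is a unital algebra, stable under transposition. We denote by $X_0$ the closed span of the inert modes.

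Fix $\rho>0$, as small as desired. A control is \emph{admissible} if it takes its values in $\{-\rho,0,\rho\}$ and switches finitely many times on each bounded interval.

\subsection{Preliminary}

We begin with the obstructions.

\begin{lem}\label{cons}
Let $u$ be a solution of \eqref{V}, with $p\in L^1_{loc}$.
\begin{enumerate}
\item If $\phi$ is an inert mode and $\Lambda\phi=\lambda\phi$, then $\lambda^2(u,\phi)^2+(u',\phi)^2$ is constant.
\item If $R\in\cC$, then $Ru$ is a solution. If moreover $R^\top=-R$, then $(Ru,u')$ is constant.
\end{enumerate}
\end{lem}

\begin{proof}
In the first case, $(u,\phi)''+\lambda^2(u,\phi)=0$. In the second, $R$ commutes with $S(t)$ and $B$, so $Ru$ is a solution. If $R$ is skew-symmetric, then
$$
\frac{d}{dt}(R\Pi_nu,\Pi_nu')=-p\,(R\Pi_nu,Mu).
$$
Integrate in time and let $n\to\infty$. It remains to note that $(Ru,Mu)=(RMu,u)=-(Mu,Ru)$, so that this quantity is zero.
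\end{proof}

Let $\mathbb B_r$ be the open ball of $H$ with center $0$ and radius $r$. For $y,z\in\mathbb B_r$, we write $y\leadsto_rz$ if $z$ is a limit of endpoints of admissible trajectories that start from $y$ and stay in $\mathbb B_r$. This relation is closed with respect to $z\in\mathbb B_r$. It is transitive, by continuous dependence on the initial state. Since the free solutions are almost periodic, there are times $t_n\to+\infty$ with $S(t_n)y\to y$. Therefore
\begin{equation}\label{rec}
y\leadsto_rS(t)y\qquad\text{for all }y\in\mathbb B_r\text{ and all }t\in\R .
\end{equation}

We say that $T\in\mathcal L(H)$ is \emph{realizable} if $y\leadsto_re^{sT}y$ whenever $s\in\R$ and the arc $\{e^{\tau sT}y:0\le\tau\le1\}$ lies in $\mathbb B_r$. We say that $T$ is \emph{Hamiltonian} if $\sigma(Ty,z)+\sigma(y,Tz)=0$ for all $y,z\in H$, where
$$
\sigma\big((u_1,v_1),(u_2,v_2)\big)=(u_1,v_2)-(v_1,u_2).
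$$
Let $\g$ be the set of realizable Hamiltonian operators.

\begin{lem}\label{lie}
The set $\g$ is a real Lie algebra containing $B$. It is stable under strong limits of sequences, and under $T\mapsto S(t)TS(-t)$ for $t\in\R$.
\end{lem}

\begin{proof}
The Hamiltonian operators have all these properties, so only realizability has to be checked. Stability under scalar multiples is clear, and stability under conjugation follows from \eqref{rec}. If $T_n\to T$ strongly, then $e^{\tau T_n}y\to e^{\tau T}y$ locally uniformly in $\tau$, which gives stability under limits. For $s>0$ we have, in operator norm,
$$
e^{s(T_1+T_2)}=\lim_n\big(e^{sT_1/n}e^{sT_2/n}\big)^n,\qquad
e^{s[T_1,T_2]}=\lim_n\big(e^{hT_1}e^{hT_2}e^{-hT_1}e^{-hT_2}\big)^n,
$$
where $h=\sqrt{s/n}$. The corresponding broken paths converge uniformly to the limiting arcs, so they stay in $\mathbb B_r$ for large $n$. This gives sums and brackets.

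For $B$, let $h>0$ and let $z_h$ solve
$$
z_h'(\tau)=\pm\rho\,S(-\tau_h)BS(\tau_h)z_h(\tau),\qquad z_h(0)=y,
$$
where $\tau_h\in[0,h)$ is $\tau$ modulo $h$. Starting from $z_h(kh)$, the control $\pm\rho$ produces on $[0,h]$ the trajectory $S(t)z_h(kh+t)$. By \eqref{rec}, we get $y\leadsto_rz_h(kh)$ as long as $z_h$ stays in $\mathbb B_r$. As $h\to0$, we have $S(-\tau_h)BS(\tau_h)x\to Bx$ uniformly in $\tau$ and for $x$ in compact sets. Gronwall's lemma then gives $z_h(\tau)\to e^{\pm\tau\rho B}y$ locally uniformly. Hence $B$ is realizable.
\end{proof}

We now complexify $X$ and $H$. The forms $(\cdot,\cdot)$ and $\sigma$ are extended bilinearly, and $\langle x,x'\rangle=(x,\bar x')$ is the Hermitian product of $X_\C$. On $H_\C$ we use the coordinates
$$
a=\Lambda^{1/2}u-i\Lambda^{-1/2}v,\qquad b=\Lambda^{1/2}u+i\Lambda^{-1/2}v .
$$
Complex conjugation becomes $(a,b)\mapsto(\bar b,\bar a)$. A real state is thus determined by $a$, and its norm is $|\Lambda^{1/2}a|$. In these coordinates,
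\begin{equation}\label{AB}
A=i\begin{pmatrix}\Lambda&0\\0&-\Lambda\end{pmatrix},\qquad
B=\frac i2\begin{pmatrix}N&N\\-N&-N\end{pmatrix},\qquad N=\Lambda^{-1/2}M\Lambda^{-1/2}.
\end{equation}
The operator $N$ extends to a bounded symmetric operator on $X$. Indeed, $\Pi_nN\Pi_n$ is symmetric and similar to $\Pi_nM\Lambda^{-1}\Pi_n$, so its norm is at most $\|M\Lambda^{-1}\|$. An operator that commutes with all the $P_\lambda$ belongs to $\cC$ if and only if it commutes with all the $P_\lambda MP_\mu$. Therefore
\begin{equation}\label{comm}
\cC\ \text{ is the commutant of }\ \{\Lambda^{-1},N\}.
\end{equation}

The Lie algebra $\g_\C=\g+i\g$ is stable under the conjugation $T\mapsto T^c$, defined by $T^cy=\overline{T\bar y}$, and under strong limits of sequences. Let $E_\nu=\ker(A-i\nu)\subset H_\C$. An operator has \emph{degree} $\omega$ if it maps $E_\nu$ into $E_{\nu+\omega}$ for every $\nu\in\R$. We denote by $\g_\omega$ the set of elements of $\g_\C$ of degree $\omega$. For $T\in\g_\C$, the strong limit
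\begin{equation}\label{mean}
\lim_{\tau\to\infty}\frac1\tau\int_0^\tau e^{-i\omega t}S(t)TS(-t)\,dt
\end{equation}
exists, and it retains exactly the blocks $E_\nu\to E_{\nu+\omega}$ of $T$. By Lemma \ref{lie} it belongs to $\g_\omega$.

We also need the weaker norm $|y|_0^2=|a|^2+|b|^2$. The $E_\nu$ are orthogonal for both norms, and $\|y\|^2=\frac12|\nu|\,|y|_0^2$ on $E_\nu$. For fixed $\omega$, the ratio $|\nu+\omega|/|\nu|$ is bounded above and below when $E_\nu$ and $E_{\nu+\omega}$ are nonzero. Hence, on operators of degree $\omega$, the operator norm $\|\cdot\|_0$ associated with $|\cdot|_0$ is equivalent to the usual one. For such operators, $T^*$ denotes the adjoint with respect to $|\cdot|_0$. A direct computation gives $\sigma(y,\bar z)=\frac1{2i}\langle\eta y,z\rangle_0$, with $\eta=\operatorname{diag}(I,-I)$. Thus
\begin{equation}\label{krein}
T^c=-\eta T^*\eta\in\g_{-\omega}\qquad\text{for }T\in\g_\omega .
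\end{equation}

The next lemma is the key point of the paper.

\begin{lem}\label{sep}
Let $\omega>0$ and $T\in\g_\omega$. Write $T=K+Z$, where $K$ and $Z$ are the diagonal and off-diagonal parts of the matrix of $T$ in the coordinates $(a,b)$. Then $Z\in\g_\omega$.
\end{lem}

\begin{proof}
{\it Step 1: algebraic identities.} The spaces
$$
F_-=\bigoplus_{-\omega<\nu<0}E_\nu,\qquad F_+=\bigoplus_{0<\nu<\omega}E_\nu
$$
are finite dimensional. Let $\mathcal Z$ be the space of operators of degree $\omega$ that vanish on $F_-^\perp$, with the Hilbert--Schmidt norm $\|Z\|_2^2=\tr Z^*Z$. Its elements have range in $F_+$. We have $Z\in\mathcal Z$, while $K$ vanishes on $F_-$ and has range orthogonal to $F_+$. Therefore
\begin{equation}\label{orth}
Z^2=0,\qquad KZ^*=ZK^*=Z^*K=K^*Z=0 .
\end{equation}
By \eqref{krein}, $T^c=-K^*+Z^*$. So
$$
D(T):=[T,T^c]=K^*K-KK^*+ZZ^*-Z^*Z
$$
is a self-adjoint element of $\g_0$.

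\medskip
{\it Step 2: a reduction.} Let $\mathcal P=\mathcal Z\cap\g_\omega$, and let $\mathcal Q$ be its orthogonal complement in $\mathcal Z$. Let $\mathfrak m$ be the Banach space of all $T\in\g_\omega$ whose off-diagonal part lies in $\mathcal Q$. Subtracting from $T$ an element of $\mathcal P$, we see that it suffices to prove that $Z=0$ for every $T\in\mathfrak m$.

If $D\in\g_0$ is self-adjoint, then $Z\mapsto[D,Z]$ is a self-adjoint map of $\mathcal Z$. It preserves $\mathcal P$, hence also $\mathcal Q$. Consequently
\begin{equation}\label{flow}
\dot T=[D(T),T]
\end{equation}
is a differential equation in $\mathfrak m$, whose right-hand side is Lipschitz on bounded sets. By \eqref{orth}, it reads
\begin{align*}
\dot K&=K^*KK-2KK^*K+KKK^*-Z^*ZK-KZZ^*,\\
\dot Z&=K^*KZ+ZKK^*+2ZZ^*Z .
\end{align*}

\medskip
{\it Step 3: $K$ stays bounded.} As $h\to0^+$,
$$
K+h\dot K=(I+hK^*K-hZ^*Z)\,(K-2hKK^*K)\,(I+hKK^*-hZZ^*)+O(h^2).
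$$
Let $k=\|K\|_0$. For small $h$, the two outer factors are self-adjoint with spectrum in $[0,1+hk^2]$. The middle factor has norm $k(1-2hk^2)$. Since $(1+x)^2(1-2x)\le1$ for $x\ge0$, the product has norm at most $k$. Thus the upper right Dini derivative of $\|K(t)\|_0$ is nonpositive, and $\|K(t)\|_0$ is nonincreasing.

\medskip
{\it Step 4: a nonzero $Z$ blows up.} Suppose that $T(0)\in\mathfrak m$ and $Z(0)\ne0$. Then
$$
\frac12\frac d{dt}\|Z\|_2^2=\|KZ\|_2^2+\|ZK\|_2^2+2\tr\big((Z^*Z)^2\big)\ge\frac{2}{\dim F_-}\|Z\|_2^4 .
$$
So the solution of \eqref{flow} has a finite maximal time $t_*$. By Step 3, $\|Z(t)\|_2\to\infty$ as $t\to t_*$. Along a sequence $t\to t_*$, the operators $T(t)/\|Z(t)\|_2$ then converge in norm to an element of $\mathcal Q$ of norm one. This element belongs to $\g_\omega$, hence to $\mathcal P\cap\mathcal Q=\{0\}$. This is a contradiction.
\end{proof}

The following is the two-generator case of Cohn's theorem \cite{Cohn}. We recall its short proof.

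\begin{lem}\label{cohn}
Let $\cJ$ be a linear space of bounded symmetric operators containing $I$. Let $x_1,x_2$ be bounded symmetric operators such that $x_iY+Yx_i\in\cJ$ and $x_iYx_i\in\cJ$ for all $Y\in\cJ$. Then $\{w\}:=w+w^\top\in\cJ$ for every word $w$ in $x_1,x_2$.
\end{lem}

\begin{proof}
We argue by induction on the length of $w$, lengths $0$ and $1$ being clear. For a letter $x$ and a word $w'$,
$$
\{xw'\}+\{w'x\}=x\{w'\}+\{w'\}x .
$$
By the induction hypothesis, we may therefore permute $w$ cyclically. If some cyclic permutation has the form $xw''x$, we use $\{xw''x\}=x\{w''\}x$. Otherwise $w$ is an alternating word of even length. Then $w=xw'$ with $w'$ a palindrome, and $2\{w\}=x\{w'\}+\{w'\}x$.
\end{proof}

An operator $Y$ on $X$ or $X_\C$ is called \emph{finite} if $Y=\Pi_nY\Pi_n$ for some $n$.

\begin{prop}\label{key}
Suppose that there is no inert mode. Let $Y$ be a finite operator on $X_\C$ which satisfies $Y^\top=Y$ and commutes with $\cC$. Then the real-linear operator on $H$ given by $a\mapsto Y\bar a$ is realizable.
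\end{prop}

\begin{proof}
For finite $Y$, set
$$
Y^\uparrow=\begin{pmatrix}0&Y\\0&0\end{pmatrix},\qquad
Y^\downarrow=\begin{pmatrix}0&0\\Y&0\end{pmatrix}.
$$
If $Y$ is real, then $(Y^\uparrow)^c=Y^\downarrow$. For $Y\in\mathcal L(X)$ and $\omega>0$, let $Y_\omega=\sum_{\lambda+\mu=\omega}P_\lambda YP_\mu$, which is finite. Define
$$
\cJ=\{Y\in\mathcal L(X):\ Y^\top=Y,\ \ (Y_\omega)^\uparrow\in\g_\C\ \ \forall\omega>0\}.
$$
This is a linear space. It is closed in the weak operator topology, because each $Y_\omega$ ranges over a fixed finite-dimensional space. By \eqref{mean} and Lemma \ref{sep}:
\begin{equation}\label{entry}
\begin{array}{l}
\text{if the upper right entry of some $T\in\g_\C$ is a bounded real}\\
\text{symmetric operator $Y$, then $Y\in\cJ$.}
\end{array}
\end{equation}
In particular $N\in\cJ$, by \eqref{AB}. Also, a finite real symmetric $Y$ belongs to $\cJ$ if and only if $Y^\uparrow\in\g_\C$.

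\medskip
{\it Step 1: two products.} We claim that for $Y,Y_1,Y_2,Y_3\in\cJ$,
\begin{equation}\label{prod}
NY+YN\in\cJ,\qquad Y_1Y_2Y_3+Y_3Y_2Y_1\in\cJ .
\end{equation}
For finite operators this follows from \eqref{entry}. Indeed, the upper right entry of $[-2iB,Y^\uparrow]$ is $NY+YN$, and
$$
\big[[Y_1^\uparrow,Y_2^\downarrow],Y_3^\uparrow\big]=(Y_1Y_2Y_3+Y_3Y_2Y_1)^\uparrow .
$$
For a general $Y\in\cJ$, let $f_n\ge0$ be the Fej\'er kernel on $\R$, with Fourier transform $(1-|\omega|/n)_+$. The operators
$$
\sum_{\omega}\Big(1-\frac\omega n\Big)_+Y_\omega=\int_\R f_n(t)\,e^{it\Lambda}Ye^{it\Lambda}\,dt
$$
are finite, belong to $\cJ$, have norm at most $\|Y\|$, and converge strongly to $Y$. So \eqref{prod} follows by passing to the limit.

\medskip
{\it Step 2: $I\in\cJ$.} By \eqref{prod}, $N^2\in\cJ$. The operator
$$
G=\int_0^\infty e^{-s\Lambda}N^2e^{-s\Lambda}\,ds\ge0
$$
satisfies $G_\omega=(N^2)_\omega/\omega$, so $G\in\cJ$. Suppose that $Gx=0$ with $x\neq0$. Then $Ne^{-s\Lambda}x=0$ for all $s\ge0$. Let $\lambda$ be the smallest eigenvalue with $P_\lambda x\ne0$. Multiplying by $e^{s\lambda}$ and letting $s\to\infty$, we obtain $NP_\lambda x=0$. So $P_\lambda x$ is an inert mode, which is excluded. Thus $G$ is injective.

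By \eqref{prod}, $\cJ$ contains all odd powers of $G$. Hence it contains $\tanh(nG)$, which converges strongly to $I$. So $I\in\cJ$. Since $(\Lambda^{-1})_\omega=(2/\omega)I_\omega$, we also have $\Lambda^{-1}\in\cJ$.

\medskip
{\it Step 3: conclusion.} Let $\mathcal A$ be the unital algebra generated by $\Lambda^{-1}$ and $N$. By \eqref{prod}, Step 2 and Lemma \ref{cohn}, we have $W+W^\top\in\cJ$ for all $W\in\mathcal A$. By \eqref{comm} and von Neumann's bicommutant theorem, which holds with the same proof in real Hilbert spaces, $\mathcal A$ is weakly dense in the commutant of $\cC$. Therefore $\cJ$ contains every bounded symmetric operator commuting with $\cC$.

If $Y$ is as in the statement, its real and imaginary parts are thus finite elements of $\cJ$. Hence $Y^\uparrow+(Y^\uparrow)^c\in\g$, and this operator acts on real states by $a\mapsto Y\bar a$.
\end{proof}

\subsection{The case of a given initial state}

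We can now describe all the states whose energy can be removed.

\begin{thm}\label{main}
Let $y_0=(u_0,v_0)\in H$. The following assertions are equivalent.
\begin{enumerate}
\item[(a)] The origin is a weak limit of a sequence of states reachable from $y_0$ with controls in $L^1_{loc}$.
\item[(b)] $u_0$ and $v_0$ are orthogonal to $X_0$, and $(Ru_0,v_0)=0$ for every skew-symmetric $R\in\cC$.
\item[(c)] For all $\rho,\varepsilon>0$ there is an admissible control such that
$$
\sup_{t\ge0}\|y(t)\|\le(1+\varepsilon)\|y_0\|,\qquad\lim_{t\to+\infty}\|y(t)\|=0 .
$$
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (c) implies (a). The embedding $V\subset X$ is compact, so the conserved quantities of Lemma \ref{cons} are weakly sequentially continuous on $H$. Hence (a) implies (b).

Assume (b), with $y_0\ne0$. The projection onto $X_0$ is a symmetry, so we may restrict the equation to $X_0^\perp$. The restricted equation has no inert mode. Its symmetries, extended by zero, belong to $\cC$. We may therefore suppose that $X_0=\{0\}$.

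\medskip
{\it Step 1: a contracting direction.} Let $a_0$ be the coordinate of $y_0$. For $R\in\cC$,
$$
\operatorname{Im}\langle Ra_0,a_0\rangle=\big((R-R^\top)u_0,v_0\big)=0 .
$$
So $\langle R\bar a_0,\bar a_0\rangle=\langle Ra_0,a_0\rangle$ for $R\in\cC$, and by linearity for all $R$ in the $*$-algebra $\cC+i\cC$. Applying this to $R^*R$ gives $|R\bar a_0|=|Ra_0|$. Thus the formula
$$
W(R\bar a_0)=Ra_0,\qquad R\in\cC+i\cC,
$$
defines an isometry on a subspace whose closure reduces $\cC$. Extend it by continuity, and by zero on the orthogonal complement. We obtain a partial isometry $W$ that commutes with $\cC$ and satisfies $W\bar a_0=a_0$ and $W^*a_0=\bar a_0$. The last identity means that $W^\top\bar a_0=a_0$. Hence $Y=\frac12(W+W^\top)$ commutes with $\cC$, and
$$
Y^\top=Y,\qquad\|Y\|\le1,\qquad Y\bar a_0=a_0 .
$$

\medskip
{\it Step 2: truncation.} Let $Y_n=\Pi_nY\Pi_n$. By Proposition \ref{key}, the operator $T_n:a\mapsto-Y_n\bar a$ is realizable. Set $r_n=(I-\Pi_n)a_0$, and write the coordinate of $e^{sT_n}y_0$ as
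$$
e^{-s}\Pi_na_0+r_n+d_n(s).
$$
Then $d_n$ takes its values in $\Pi_nX_\C$, and
$$
d_n'=-Y_n\bar d_n+e^{-s}\Pi_nY\bar r_n,\qquad d_n(0)=0 .
$$
So $|d_n(s)|\le2|r_n|$ for $0\le s\le1$. Now $d_n$ contains only frequencies at most $n$, and $r_n$ only frequencies larger than $n$. Therefore
$$
|\Lambda^{1/2}d_n(s)|\le n^{1/2}|d_n(s)|\le2n^{1/2}|r_n|\le2|\Lambda^{1/2}r_n|\longrightarrow0 .
$$
It follows that $e^{sT_n}y_0\to e^{-s}y_0$ in the energy norm, uniformly for $s\in[0,1]$.

\medskip
{\it Step 3: iteration.} For large $n$ we thus have $y_0\leadsto_re^{T_n}y_0$ with $r=(1+\varepsilon)\|y_0\|$, and $\|e^{T_n}y_0\|<\frac12\|y_0\|$. So there is an admissible control on some interval $[0,\tau]$ such that
\begin{equation}\label{half}
\|y(\tau)\|<\tfrac12\|y_0\|,\qquad\max_{0\le t\le\tau}\|y(t)\|<(1+\varepsilon)\|y_0\| .
\end{equation}
Extending the control by zero, we may assume that $\tau\ge1$. By Lemma \ref{cons}, the state $y(\tau)$ again satisfies (b). Repeating the construction gives (c).
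\end{proof}

\subsection{The case of feedback control}

A \emph{sampled feedback} consists of a sequence of admissible controls $p_j$ on intervals $[0,\tau_j]$, with $\tau_j\ge1$, and of a Borel map $j:H\setminus\{0\}\to\mathbb N$. The state is measured at times $t_0=0<t_1<\cdots$, and one sets
$$
j_k=j(y(t_k)),\qquad t_{k+1}=t_k+\tau_{j_k},\qquad p(t)=p_{j_k}(t-t_k)\ \text{ on }[t_k,t_{k+1}).
$$
If $y_0=0$ we take $p=0$. The closed loop has a unique global solution for every $y_0$.

\begin{thm}\label{feed}
The following assertions are equivalent.
\begin{enumerate}
\item[(i)] Every initial state can be driven weakly to zero by some control in $L^1_{loc}$.
\item[(ii)] There is no inert mode and no nonzero skew-symmetric symmetry.
\item[(iii)] For all $\rho,\varepsilon>0$ there is a sampled feedback such that every closed-loop solution satisfies $\sup_t\|y(t)\|\le(1+\varepsilon)\|y_0\|$ and $\|y(t)\|\to0$.
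\end{enumerate}
In this case the feedback can be chosen so that, for some function $\kappa(t)\to0$,
\begin{equation}\label{semi}
\|y(t)\|\le\kappa(t)\,\|y_0\|_{D(A)},\qquad\forall t\ge0,\ \forall y_0\in D(A).
\end{equation}
Moreover, {\rm(ii)} holds as soon as \eqref{ad} holds for $y\in D(A)$, and in particular under \eqref{wobs}.
\end{thm}

\begin{rem}
If the eigenvalues of $L$ are simple, every symmetry is diagonal, hence symmetric. Then {\rm(ii)} only says that $M$ annihilates no eigenvector of $L$.
\end{rem}

\begin{proof}
Clearly (iii) implies (i), and Theorem \ref{main} shows that (i) implies (ii).

Assume (ii). Then each $y_0\ne0$ has an admissible control satisfying \eqref{half}, with $\tau\ge1$. For a fixed control, the states $y_0\neq0$ that satisfy \eqref{half} form an open cone. Since $H$ is separable, countably many of these cones, say $O_1,O_2,\dots$, cover $H\setminus\{0\}$. Let $(p_j,\tau_j)$ be the corresponding controls, and let $j(y)$ be the first index such that $y\in O_j$. The closed-loop solution satisfies
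\begin{equation}\label{geo}
\|y(t)\|\le(1+\varepsilon)2^{-k}\|y_0\|\qquad\text{for }t\ge t_k ,
\end{equation}
which proves (iii).

The function $j$ is bounded on each compact subset of $H\setminus\{0\}$. If $y_0$ ranges over such a set, then $t_1$ is bounded and $y(t_1)$ stays in another such set. By induction, each $t_k$ is bounded. The unit ball of $D(A)$ is relatively compact in $H$. Given $\delta>0$, we apply the preceding observation to the data of this ball with $\|y_0\|\ge\delta$, and we use \eqref{geo} with $k=0$ for the others. We conclude that $y(t)\to0$ uniformly on the ball. As $j$ is homogeneous of degree zero, \eqref{semi} follows.

For the last assertion, note that $\langle BS(t)y,S(t)y\rangle=-(Mu(t),u'(t))$, where $u$ is the free solution. If $\phi$ is an inert mode, this vanishes identically for $u(t)=\cos(\lambda t)\phi$. If $R\in\cC$ is skew-symmetric and nonzero, there are $\phi\ne0$ and $\lambda,r>0$ such that $\Lambda\phi=\lambda\phi$ and $R^2\phi=-r^2\phi$. Then $u(t)=e^{t\lambda R/r}\phi$ is a free solution, and $(Mu,u')=(\lambda/r)(Mu,Ru)=0$. In both cases \eqref{ad} fails for some $y\in D(A)$.
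\end{proof}

\subsection{Further results}

Proposition \ref{key} also determines the reachable sets of a stabilizable system. We say that \eqref{V} is \emph{approximately controllable} if the set of states reachable from any $y_0\ne0$, in arbitrary time, is dense in $H$.

\begin{thm}\label{ctrl}
The following statements hold for controls in $L^1_{loc}$, and also for admissible controls with any $\rho>0$.
\begin{enumerate}
\item Suppose that condition {\rm(ii)} of Theorem \ref{feed} holds. Then $X$ is the orthogonal sum of the joint eigenspaces of $\cC$. If $Q_j$ denote the projections onto these spaces, the closure of the set reachable from $y_0$ is
$$
\{y\in H:\ Q_jy=0\text{ whenever }Q_jy_0=0\}.
$$
\item Equation \eqref{V} is approximately controllable if and only if $M\ne0$ and $\cC=\R I$.
\end{enumerate}
\end{thm}

\begin{proof}
{\it Proof of the first assertion.} By (ii), all elements of $\cC$ are symmetric. Hence $\cC$ is commutative. It preserves the finite-dimensional eigenspaces of $L$, so $X$ is the sum of its joint eigenspaces. These are preserved by $\Lambda^{-1}$ and $N$, so $Q_j\in\cC$ by \eqref{comm}. By Lemma \ref{cons}, $Q_jy_0=0$ implies $Q_jy(t)=0$ for all $t$. This gives one inclusion.

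Let $E=\Pi_nQ_jX_\C$. Every operator $Y=Y^\top$ on $E$, extended by zero, commutes with $\cC$. So the flows of $a'=Y\bar a$ are realizable, and they leave the component in $E^\perp$ unchanged. Given $a,c\in E$ with $|a|=1$, the operator
$$
Yx=(a,x)c+(c,x)a-(c,\bar a)(a,x)a
$$
satisfies $Y^\top=Y$ and $Y\bar a=c$. Therefore the group generated by these flows has open orbits in $E\setminus\{0\}$. This set is connected, so the group acts transitively on it.

Now take finitely many indices $j$ with $Q_jy_0\ne0$, and $n$ so large that $\Pi_nQ_jy_0\ne0$ for each of them. Without leaving the closure of the reachable set, we can replace each $\Pi_nQ_jy_0$ by any nonzero state in the range of $\Pi_nQ_j$, while keeping the rest of $y_0$. Letting $n$ and the set of indices increase, we obtain the other inclusion.

\medskip
{\it Proof of the second assertion.} Suppose that $M\ne0$ and $\cC=\R I$. The projection onto $X_0$ is a symmetry different from $I$, so $X_0=\{0\}$. Hence (ii) holds, and the first assertion applies with a single projection $Q_1=I$. Conversely, approximate controllability implies condition (a) of Theorem \ref{main} for every $y_0$, hence (ii). In particular $M\ne0$. By the first assertion there is only one joint eigenspace, that is, $\cC=\R I$.
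\end{proof}

We now show that, for general conservative systems \eqref{S}, weak observability does not imply stabilizability.

\begin{thm}\label{cex}
There exist a real Hilbert space $H$, a skew-adjoint operator $A$ with compact resolvent, a bounded operator $B$ and a constant $\delta>0$ with the following two properties.
\begin{enumerate}
\item For all $y\in D(A)\setminus\{0\}$,
$$
\int_0^{2\pi}|\langle BS(t)y,S(t)y\rangle|\,dt\ge\delta\,\frac{\|y\|^4}{\|y\|^2_{D(A)}} .
$$
\item There is $y_0\in\bigcap_kD(A^k)$ such that, for every real control $p\in L^1_{loc}$, the solution of \eqref{S} satisfies $\|y(t)\|^2\ge2$ for all $t\ge0$.
\end{enumerate}
\end{thm}

\begin{rem}
The first property is \eqref{wobs} with $\mathcal H(x)=x^2$. So, in real Hilbert spaces, the second assertions of Theorems 2.1 and 2.2 in \cite{AO} need a further hypothesis on $B$. What fails here is the bound in $D(A)$ for the closed-loop solution. In our example $\langle By,y\rangle$ changes sign, unlike in the applications of \cite{AO}.
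\end{rem}

\begin{proof}
On the complex space $\ell^2$, with basis $(e_n)_{n\ge0}$, norm $|\cdot|$ and product $\langle\cdot,\cdot\rangle$, define
$$
De_n=(2n+1)e_n,\qquad Ue_n=\sqrt{\tfrac{n+1}{n+2}}\;e_{n+1},\qquad J=U-U^*,\qquad\beta=\sum_n\frac{e_n}{n+1}.
$$
Then $Q=UJ-JU=U^*U-UU^*$ is diagonal, with entries $\frac1{(n+1)(n+2)}$. Let $H=\C\times\ell^2\times\ell^2$, regarded as a real Hilbert space with the norm
$$
\|(z,f,g)\|^2=|z|^2+m^2,\qquad m^2=|f|^2+|g|^2+\re\langle Uf,g\rangle .
$$
It is equivalent to the usual norm because $\|U\|\le1$. Set
\begin{align*}
A(z,f,g)&=\big(iz,\ i(D+1)f,\ i(D-1)g\big),\\
B(z,f,g)&=\big(z+\langle f,\beta\rangle+\overline{\langle g,\beta\rangle},\ Jf-f,\ Jg-g\big).
\end{align*}
Since $e^{itD}U=e^{2it}Ue^{itD}$, the group $S(t)$ is isometric. Clearly $A$ has compact resolvent.

\medskip
{\it Proof of the first property.} Let $y=(z,f,g)$ with $\|y\|=1$, and put $w=\bar zf+zg$. A direct computation gives
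$$
\langle BS(t)y,S(t)y\rangle_H=|z|^2-m^2+\re\sum_{n\ge0}\frac{w_n}{n+1}e^{i(2n+1)t}+\frac12\re\big(e^{2it}\langle Qf,g\rangle\big).
$$
Let $\gamma$ be the $L^1(0,2\pi)$ norm of this function. Its Fourier coefficients yield
$$
\big||z|^2-m^2\big|+|\langle Qf,g\rangle|+\sup_n\frac{|w_n|}{n+1}\le C\gamma .
$$
In particular $|Qw|\le C\gamma$, because $(\frac1{n+2})_n\in\ell^2$. If $|z|\le\frac12$ or $m\le\frac12$, then $\gamma$ is bounded below and we are done. Otherwise, the identity
$$
\langle Qf,w\rangle=z\langle Qf,f\rangle+\bar z\langle Qf,g\rangle
$$
gives $\langle Qf,f\rangle\le C\gamma$. In the same way $\langle Qg,g\rangle\le C\gamma$. By the Cauchy--Schwarz inequality,
$$
|f|^4+|g|^4\le\langle Qf,f\rangle\,|Q^{-1/2}f|^2+\langle Qg,g\rangle\,|Q^{-1/2}g|^2\le C\gamma\|y\|_{D(A)}^2 .
$$
The left-hand side is bounded below since $m\ge\frac12$. The inequality follows by homogeneity.

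\medskip
{\it Proof of the second property.} Take $y_0=(i,e_0,e_0)$. For any control, the solution is $y=(e^{it}\zeta,e^{it}h,e^{-it}h)$, where
$$
h'=iDh+p\,(Jh-h),\qquad\zeta'=p\,\big(\zeta+2\re\langle h,\beta\rangle\big),\qquad h(0)=e_0,\quad\zeta(0)=i.
$$
As $J$ is skew-adjoint, $|h(t)|=\exp(-\int_0^tp)$. On the other hand, $\operatorname{Im}\zeta(t)=\exp(\int_0^tp)$. Hence
$$
\|y(t)\|^2\ge|\zeta(t)|^2+|h(t)|^2\ge2|\zeta(t)|\,|h(t)|\ge2 .\qedhere
$$
\end{proof}

\section{Some applications}

In this section, ``strongly stabilizable'' refers to assertion (iii) of Theorem \ref{feed}.

\subsection{The bilinear string equation}

Let $\mu\in L^2(0,\pi)$ be real valued, and consider
\begin{equation}\label{string}
\begin{cases}
u_{tt}-u_{xx}+p(t)\mu(x)u=0&\text{in }(0,\pi)\times(0,+\infty),\\
u(0,t)=u(\pi,t)=0&\text{for }t>0.
\end{cases}
\end{equation}
Here $X=L^2(0,\pi)$, $V=H^1_0(0,\pi)$, and $M$ is the multiplication by $\mu$. The frequencies are the positive integers, so each of their differences is repeated infinitely often. Set
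$$
c_k=\int_0^\pi\mu(x)\cos kx\,dx .
$$

\begin{thm}\label{thstring}
\begin{enumerate}
\item Equation \eqref{string} is strongly stabilizable if and only if $\mu\ne0$.
\item It is approximately controllable in $H_0^1\times L^2$ if and only if the set $\{k\ge1:c_k\ne0\}$ is nonempty and has greatest common divisor $1$.
\end{enumerate}
\end{thm}

\begin{proof}
The eigenvalues are simple, with eigenfunctions $\phi_n=\sqrt{2/\pi}\,\sin nx$. If $\mu\ne0$, then $\mu\phi_n\ne0$ for all $n$. The first assertion follows from Theorem \ref{feed}.

We have $(M\phi_n,\phi_m)=(c_{|n-m|}-c_{n+m})/\pi$. Join two positive integers $n\neq m$ when this number is nonzero. The symmetries are the diagonal operators whose entries are constant on the components of this graph. By Theorem \ref{ctrl}, we have to decide when the graph is connected.

If $c_k=0$ for all $k\ge1$, there is no edge. If the greatest common divisor is $d>1$, no edge joins a multiple of $d$ to a non-multiple.

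Suppose that it equals $1$. Choose $k_1,\dots,k_r\geq1$ with greatest common divisor $1$ and with $c_{k_i}\ne0$. Since $c_k\to0$, every large $n$ is joined to each $n+k_i$. By B\'ezout's identity, all large integers lie in a single component. Assume that some $m$ lies outside it. Then $c_{n-m}=c_{n+m}$ for all large $n$, and $c_k\to0$ forces $c_k=0$ for all large $k$. Let $k_*\geq 1$ be the largest index with $c_{k_*}\ne0$. Then every $n\ge1$ is joined to $n+k_*$. So $m$ is connected to arbitrarily large integers, which is a contradiction.
\end{proof}

\begin{rem}
For $\mu(x)=\cos x$ we have $(M\phi_n,\phi_n)=0$ for all $n$. Condition \eqref{ad} then fails on every single mode, and the quadratic feedback vanishes along these free solutions. Yet the string is strongly stabilizable and approximately controllable.
\end{rem}

\subsection{The bilinear wave equation}

Let $\Omega\subset\R^d$ be open, bounded and connected, and let $\mu\in L^\infty(\Omega)$ be real valued and nonzero. Consider
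\begin{equation}\label{wave}
\begin{cases}
u_{tt}-\Delta u+p(t)\mu(x)u=0&\text{in }\Omega\times(0,+\infty),\\
u=0&\text{on }\partial\Omega\times(0,+\infty).
\end{cases}
\end{equation}
Here $X=L^2(\Omega)$ and $V=H^1_0(\Omega)$. The eigenfunctions are analytic in $\Omega$, so they vanish only on null sets, and there is no inert mode.

\begin{thm}\label{thwave}
\begin{enumerate}
\item If the Dirichlet eigenvalues of $\Omega$ are simple, then \eqref{wave} is strongly stabilizable.
\item If an isometry $\theta$ of $\R^d$ preserves $\Omega$ and $\mu$, and $\theta^2\ne\mathrm{id}$, then some initial states cannot be driven to zero, even weakly.
\item If $\mu=1$, a state $(u_0,v_0)$ can be driven to zero in the energy norm if and only if $P_\lambda u_0$ and $P_\lambda v_0$ are linearly dependent for every $\lambda$.
\item Let $\mu\in C^\infty(\overline\Omega)$, and set $\mu_1=\mu$ and $\mu_{k+1}=\nabla\mu\cdot\nabla\mu_k$. If the functions $\mu_k$ separate the points of $\Omega$ outside a null set, then \eqref{wave} is strongly stabilizable and approximately controllable.
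\end{enumerate}
\end{thm}

\begin{proof}
The first assertion follows from Theorem \ref{feed}. So does the second, because $Ru=u\circ\theta-u\circ\theta^{-1}$ is a nonzero skew-symmetric symmetry. If $\mu=1$, then $\cC$ consists of all bounded operators that preserve each eigenspace. The third assertion is then Theorem \ref{main}.

For the last one, let $q(u,w)=\int_\Omega\nabla u\cdot\nabla w$. For $f,g\in C^\infty(\overline\Omega)$ and $u,w\in H^1_0(\Omega)$,
$$
q(fu,gw)+q(gu,fw)-q(fgu,w)-q(u,fgw)=2\int_\Omega(\nabla f\cdot\nabla g)\,uw\,dx .
$$
If $R\in\cC$, then $R$ and $R^\top$ preserve $H^1_0(\Omega)$, and $q(Ru,w)=q(u,R^\top w)$. The identity shows that if $R$ commutes with the multiplications by $f$ and $g$, then it commutes with the multiplication by $\nabla f\cdot\nabla g$. So $R$ commutes with every $\mu_k$, and hence with every bounded Borel function of the sequence $(\mu_k)$. By the separation hypothesis, these functions exhaust $L^\infty(\Omega)$. Thus $R$ is itself a multiplication operator. It preserves the first eigenspace, which is spanned by a positive function, so $R$ is scalar. Theorems \ref{feed} and \ref{ctrl} conclude the proof.
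\end{proof}

\begin{rem}
Translate $\Omega$ into $(0,\infty)^d$, and take $\mu(x)=\sum_j\alpha_jx_j^2$ with distinct nonzero coefficients $\alpha_j$. Then $\mu_k=4^{k-1}\sum_j\alpha_j^kx_j^2$, and $\mu_1,\dots,\mu_d$ separate points by Vandermonde's formula. Thus, on every bounded connected domain and in every dimension, one arbitrarily small scalar control in front of this potential stabilizes the wave equation and makes it approximately controllable.
\end{rem}

\end{document}
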